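# Gaussian Anti-Concentration for Sums of Optimistic Dirichlet Posteriors and for Non-Stationary Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a sharp anti-concentration bound for sums of independent Dirichlet posteriors, the tool that Hu et al. [2023] identified as missing from the analysis of single-sample posterior sampling. Suppose each posterior has half a pseudo-count on its best outcome. Then a sum of linear forms in the posteriors reaches any interior level $u$ with probability at least $\bar\Phi(r(u))$, where $\bar\Phi$ is the Gaussian tail and $r(u)$ is the signed root of the likelihood-ratio statistic. There is no error term, the number of posteriors and their dimensions are arbitrary, and the pseudo-count $1/2$ cannot be lowered. For levels above the empirical value, we extend the bound to the value of a policy in a non-stationary episodic Markov decision process (MDP), using one pseudo-count on a fictitious best outcome and losing a factor of 11. Consequently, for any adaptive data collection, with high probability one Dirichlet sample per state, action and round is optimistic with constant probability, once the counts are divided by a factor $\widetilde O(SH)$. Here $S$ is the number of states and $H$ is the horizon.

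## 1 INTRODUCTION

Posterior sampling explores an unknown MDP by drawing a random model and acting optimally in it. Its frequentist analysis depends on anti-concentration: the sampled value must exceed the true value often enough. This is easy to establish when Gaussian noise is added to the rewards [Russo, 2019], because the value of a fixed policy is then Gaussian, however many states contribute to it.

The natural posterior for a transition distribution is Dirichlet. The algorithms of Agrawal and Jia [2020] and Tiapkin et al. [2022] use it, and obtain optimism by maximizing over $\widetilde O(S)$ and $\widetilde O(1)$ samples, respectively, at every state and action. Hu et al. [2023, Section 6] attribute the need for several samples to our poor understanding of sums of independent Dirichlet variables. They ask whether an optimistic reshaping of the posterior can reduce the number to one.

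Sharp lower bounds are known for a single posterior. Alfers and Dinges [1984] and Zubkov and Serov [2013] compare Beta and binomial tails with Gaussian tails after shifting a parameter by one. Tiapkin et al. [2022] and Belomestny et al. [2023] extend this to one Dirichlet vector, up to a factor $1-\varepsilon$ and with sufficiently large prior mass. For sums, Perrault et al. [2024] prove a Chernoff upper bound. Multiplying $m$ single-posterior lower bounds is too wasteful: at the empirical mean it gives only $2^{-m}$.

Two recent lines of work address different questions. One establishes the frequentist coverage of a single Dirichlet posterior at a fixed sample size [Vlassis and Thomas, 2026, Ming et al., 2026]. The other bounds the Bayesian regret of posterior sampling [Goo and Hong, 2026]. Our tail bounds hold for every dataset, so they do not depend on how it was collected.

Our contributions are the following.

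(1) With half an optimistic pseudo-count per posterior, a sum of independent Dirichlet linear forms satisfies an exact Gaussian lower bound (Theorem 1). Moving the pseudo-counts to the worst outcomes reverses the inequality. Both the constant in the bound and the pseudo-count are optimal.

(2) With one optimistic pseudo-count, the upper-tail bound holds up to a factor of 11 for the sampled value of a non-stationary episodic MDP, which is a polynomial of degree up to $H$ in the Dirichlet variables (Theorem 5). The factor does not depend on the MDP or the data.

(3) One Dirichlet sample is optimistic with constant probability under adaptive data collection, with high probability and at an inflation of order $SH$ up to logarithms (Theorem 9). This is the order of inflation that Hu et al. [2023] use for Gaussian noise. We do not prove a new regret bound.

## 2 LEARNING PROBLEM

An episodic non-stationary MDP has $S$ states, $A$ actions, $H$ rounds and a known initial distribution $p_0$. Playing action $a$ in state $s$ in round $t$ produces an *outcome* $o=(x,s')$, consisting of a reward $x\in[0,1]$ and a next state. Its law is unknown and depends only on $(s,a,t)$. A policy $\pi$ selects actions $\pi(s,t)$. Its value functions are $V_t^\pi$, and $V^\pi=\sum_s p_0(s)V_1^\pi(s)$. Let $\pi_*$ be an optimal policy, and let $N^k_{s,a,t}(o)$ count the occurrences of $o$ at $(s,a,t)$ in the first $k$ episodes.

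As with the pseudo-state of Tiapkin et al. [2022], we add a fictitious outcome $\star$ that ends the episode and pays $H-t+1$. A *model* $q$ assigns to every tuple $(s,a,t)$ a probability vector on its observed outcomes and $\star$. The value of $\pi$ in this model is $V^\pi(q)=H-\sum_s p_0(s)C^\pi_1(s;q)$, where the shortfall satisfies $C^\pi_{H+1}=0$ and

$$C_t^\pi(s;q)=\sum_{o=(x,s')\ne\star}q_{s,\pi(s,t),t}(o)\,\bigl(1-x+C_{t+1}^\pi(s';q)\bigr).\tag{1}$$

Counts may be any nonnegative reals, which allows inflated posteriors. A Dirichlet coordinate with parameter zero equals zero. For a count vector $\alpha$ with total $n$ and a probability vector $q$, define

$$\mathcal D(\alpha,q)=\sum_{j:\alpha_j>0}\alpha_j\ln\frac{\alpha_j}{nq_j}.$$

This equals $n\,\mathrm{KL}(\alpha/n\,\|\,q)$, and is zero if $n=0$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

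## 3 SUMS OF DIRICHLET POSTERIORS

For $i\in[m]$, fix counts $\alpha_i\in[0,\infty)^{d_i}$ with total $n_i>0$ and values $f_i\in\mathbb R^{d_i}$. Let $p_i^+$ be Dirichlet with parameter $\alpha_i$ plus a pseudo-count $w$ on one coordinate that maximizes $f_i$. That coordinate may have count zero. Define $p_i^-$ in the same way with a minimizing coordinate. The vectors are independent across $i$. Put

$$Y^\pm=\sum_i f_i^\intercal p_i^\pm,\qquad \hat u=\sum_i f_i^\intercal\alpha_i/n_i,$$

$$I(u)=\min\Bigl\{\sum_i\mathcal D(\alpha_i,q_i):\sum_i f_i^\intercal q_i=u\Bigr\},\qquad r(u)=\operatorname{sgn}(u-\hat u)\sqrt{2I(u)},$$

where the minimum is over probability vectors $q_1,\dots,q_m$.

**Theorem 1.** *If $w\ge1/2$ and $\sum_i\min f_i<u<\sum_i\max f_i$, then*

$$\mathbb P\{Y^->u\}\ \le\ \bar\Phi(r(u))\ \le\ \mathbb P\{Y^+\ge u\}.$$

In particular, $Y^+\ge\hat u$ with probability at least $1/2$, for every $m$. The two sides bracket the Gaussian expression closely: at $w=1/2$,

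$$\mathbb EY^+-\mathbb EY^-=\sum_i\frac{\max f_i-\min f_i}{2n_i+1}.$$

Even for $m=1$, Theorem 1 strengthens the bound of Tiapkin et al. [2022]. Their bound loses a factor $1-\varepsilon$, needs prior mass at least $1+c(\varepsilon)+\log_{17/16}n$, and requires the best value to exceed twice every other value.

The proof changes coordinates so that $Y^+$ becomes a convex function of independent variables. It then dominates these variables by others whose Cramér functions are exactly the empirical divergences. We use three lemmas, proved in the appendix. For $a>0$ and $b\ge0$, define

$$J_{a,b}(y)=a\ln\frac{a}{(a+b)(1-e^{-y})}+b\ln\frac{be^{y}}{a+b},\qquad K_{a,b}(z)=-\int_b^{a+b}\ln\Bigl(1-\frac zv\Bigr)dv,$$

for $y>0$ and $z<b$. The second term of $J_{a,b}$ is omitted when $b=0$.

**Lemma 2.** *(Stick-breaking). Let $\alpha_1,\dots,\alpha_{d-1}>0$, $\alpha_d\ge0$ and $b_j=\sum_{l>j}\alpha_l$. For a probability vector $q$ with $q_1,\dots,q_{d-1}>0$, define $y_j(q)\in(0,\infty]$ for $j<d$ by $\sum_{l>j}q_l=e^{-y_1-\dots-y_j}$. Then*

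$$\mathcal D(\alpha,q)=\sum_{j<d}J_{\alpha_j,b_j}(y_j),\qquad f^\intercal q=f_1+\sum_{j<d}(f_{j+1}-f_j)e^{-y_1-\dots-y_j}.$$

*If $p\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_{d-1},\alpha_d+w)$, the variables $e^{-y_j(p)}$ are independent with laws $\mathrm{Beta}(b_j+w,\alpha_j)$.*

**Lemma 3.** *(Half a pseudo-count). Let $w\ge1/2$ and $e^{-\eta}\sim\mathrm{Beta}(b+w,a)$. Write $K=K_{a,b}$ and $J=J_{a,b}$.*

*(i) There are measures $\nu\le\bar\nu$ on $(0,\infty)$ such that, for $\lambda>0$,*

$$\ln\mathbb Ee^{-\lambda\eta}=\int(e^{-\lambda x}-1)\,\nu(dx),\qquad K(-\lambda)=\int(e^{-\lambda x}-1)\,\bar\nu(dx).$$

*Consequently, $\eta$ is stochastically smaller than a variable with cumulant generating function $K$.*

*(ii) The function $K'(z)=\ln\frac{a+b-z}{b-z}$ is the inverse of $J':(0,\infty)\to(-\infty,b)$, and $J(K'(z))=zK'(z)-K(z)$.*

**Lemma 4.** *(Gaussian comparison). Let $U$ be a finite nonzero measure with compact support in $(0,\infty)$, and let $X\ge0$ have cumulant generating function $K(z)=-\int\ln(1-z/v)\,U(dv)$. For $\theta<\min\operatorname{supp}U$, put $x=K'(\theta)$ and $I=\theta x-K(\theta)$. Then*

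$$\mathbb P\{X\le x\}\ge\Phi\bigl(\operatorname{sgn}(\theta)\sqrt{2I}\bigr).$$

The laws in Lemma 4 are generalized gamma convolutions [Bondesson, 1992]. They include every nonzero positive semidefinite quadratic form in a standard Gaussian vector. The case of a single Gamma variable is known [Alfers and Dinges, 1984, Harremoës, 2016].

*Proof of Theorem 1.* The first inequality is the second applied to $-f_i$ and $-u$, so we prove the second.

*Positive counts.* Suppose every count is positive. Sort each $f_i$ increasingly, with the pseudo-count last. Collect the coordinates of Lemma 2 for all $i$ into one vector $y=(y_l)$, with corresponding functions $J_l$ and $K_l$. Then $\sum_i f_i^\intercal q_i=\Psi(y)$, where $\Psi$ is convex and nonincreasing in each coordinate. By Lemmas 2 and 3(i),

$$\mathbb P\{Y^+\ge u\}\ge\mathbb P\{\Psi(\zeta)\ge u\},$$

where the $\zeta_l$ are independent with cumulant generating functions $K_l$.

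A strictly positive feasible point exists, so $I(u)$ is finite. It is attained by compactness and lower semicontinuity, and any minimizer $q$ is strictly positive. Let $y$ be its coordinates and put $c=-\nabla\Psi(y)$. Then $c\ge0$, and $c\ne0$ because some $f_i$ is nonconstant. Convexity gives $\Psi(\zeta)\ge u-c^\intercal(\zeta-y)$, so

$$\mathbb P\{Y^+\ge u\}\ge\mathbb P\{c^\intercal\zeta\le c^\intercal y\}.\tag{2}$$

There is a Lagrange multiplier $\theta$ with $J_l'(y_l)=\theta c_l$ for all $l$. The variable $X=c^\intercal\zeta$ has the form required by Lemma 4, with $K(z)=\sum_lK_l(c_lz)$. Lemma 3(ii) shows that $\theta<\min_{l:c_l>0}b_l/c_l=\min\operatorname{supp}U$ and that

$$K'(\theta)=c^\intercal y,\qquad \theta K'(\theta)-K(\theta)=\sum_lJ_l(y_l)=I(u).$$

It remains to find the sign of $\theta$ when $u\ne\hat u$. Move $q$ linearly toward $(\alpha_i/n_i)_i$. The constraint function has derivative $\hat u-u$, so the objective has derivative $-\theta(\hat u-u)$. By convexity in $q$, this is at most $-I(u)<0$. Hence $\theta$ has the sign of $\hat u-u$. If $u=\hat u$, then $I(u)=0$. In both cases, Lemma 4 bounds (2) below by $\bar\Phi(r(u))$.

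*Zero counts.* Add $\varepsilon$ to every count and let $\varepsilon\downarrow0$. The Dirichlet laws converge weakly and $[u,\infty)$ is closed, so it suffices to show that $I_\varepsilon(u)\to I(u)$. Write

$$\mathcal D(\alpha,q)=\sum_j\alpha_j\ln(\alpha_j/n)+\sum_j\alpha_j\ln(1/q_j).$$

The first sum is continuous in $\alpha$ and the second is nondecreasing, so $\liminf I_\varepsilon(u)\ge I(u)$. Mixing with a strictly positive feasible point shows that $I(u)$ is also the infimum over strictly positive $q$. At such $q$ the objective is continuous in the counts, so $\limsup I_\varepsilon(u)\le I(u)$. □

## 4 EPISODIC MDPS

### 4.1 ANTI-CONCENTRATION OF THE SAMPLED VALUE

The value of a policy contains products of Dirichlet variables, so Theorem 1 does not apply to it directly. We treat a more general problem. For $i\in[m]$, let $\alpha_i$ be a finite, possibly empty, vector of positive counts. Draw independent vectors $\tilde p_i\sim\mathrm{Dir}(\alpha_i,w)$, where the extra coordinate $\star$ has parameter $w$ and count zero.

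Call a polynomial $C$ in the non-$\star$ coordinates *admissible* if its coefficients are nonnegative and each monomial contains at most one factor from each $\tilde p_i$. By (1), $H-V^\pi(\cdot)$ is admissible. Expanding over trajectories shows that the same is true for randomized and history-dependent policies.

**Theorem 5.** *Let $w\ge1$ and let $C$ be admissible. For any probability vectors $q=(q_i)$ with $I=\sum_i\mathcal D(\alpha_i,q_i)<\infty$,*

$$\mathbb P\{C(\tilde p)\le C(q)\}\ \ge\ \frac{e^{-I}}{11(2+\sqrt{2I})}\ \ge\ \frac1{11}\bar\Phi(\sqrt{2I}).$$

*In a non-stationary episodic MDP, this bounds $\mathbb P\{V^\pi(\tilde p)\ge V^\pi(q)\}$ for every policy $\pi$ and every such model $q$.*

The quantity $e^{-I}$ is the likelihood of $q$ relative to the empirical model. Thus the probability of sampling a model at least as good as $q$ is at least this likelihood ratio, up to the usual Gaussian prefactor. A bound obtained from a small ball around $q$ would instead pay for every parameter of the model.

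We again use three lemmas.

**Lemma 6.** *(Tilting). Let $P=\mathrm{Dir}(\alpha,w)$ with $w\ge1/2$. Let $\gamma\ge0$ have $\gamma_\star=0$, and let $\mathcal D(\alpha,q)<\infty$. There is a law $Q$ whose log-likelihood ratio $\ell=\ln(dQ/dP)$ satisfies*

$$\mathbb E_Q[\gamma^\intercal p]\le\gamma^\intercal q,\qquad \mathbb E_Q\ell\le\mathcal D(\alpha,q),\qquad \operatorname{Var}_Q\ell\le2\,\mathbb E_Q\ell.$$

**Lemma 7.** *(Log-concavity). Let $w\ge1$, and let $C$ be nonzero and admissible with no constant term. Then $G(c)=-\ln\mathbb P\{C(\tilde p)\le c\}$ is finite, convex and nonincreasing on $(0,\infty)$. Moreover, $G(C(\tilde p))$ is standard exponential.*

**Lemma 8.** *(Change of measure). Let $W$ be standard exponential under $P$. Suppose that, under $Q$, $\ell=\ln(dQ/dP)$ has mean $\Delta<\infty$ and variance at most $2\Delta$. Then*

$$\mathbb E_QW\le\Delta+\ln\bigl(4e(2+\sqrt{2\Delta})\bigr).$$

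*Proof of Theorem 5.* Subtract the constant term of $C$. If nothing remains, the claim is trivial. Otherwise $C(q)>0$, because $I<\infty$ makes all non-$\star$ coordinates of $q$ positive.

Starting from $q$, replace the arguments of $C$ one at a time. With the other arguments at their current values, $C$ is a constant plus $\gamma^\intercal q_i$, where $\gamma\ge0$ and $\gamma_\star=0$. Take $Q_i$ from Lemma 6 and replace $q_i$ by the mean of $Q_i$. This does not increase $C$. Let $Q=\bigotimes_iQ_i$. Since $C$ is affine in each argument,

$$\mathbb E_QC(\tilde p)=C(\mathbb E_Q\tilde p)\le C(q).$$

By independence, the log-likelihood ratio of $Q$ to the posterior has mean $\Delta\le I$ and variance at most $2\Delta$. Apply Lemma 7, Jensen's inequality, and Lemma 8 with $W=G(C(\tilde p))$:

$$G(C(q))\le G\bigl(\mathbb E_QC(\tilde p)\bigr)\le\mathbb E_QW\le I+\ln\bigl(4e(2+\sqrt{2I})\bigr).$$

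Since $4e<11$, this proves the first inequality.

For the second, the function $e^{-r^2/2}/(2+r)-\bar\Phi(r)$ vanishes at $0$ and at infinity. Its derivative has the sign of $(2\pi)^{-1/2}-(r+1)^2/(r+2)^2$, which changes once, from positive to negative. The function is therefore nonnegative. □

When $I=0$ we have $Q=P$, and the proof gives the better constant $1/e$. This case is a version of the centroid argument of Grünbaum [1960].

### 4.2 OPTIMISM WITH ONE SAMPLE

Algorithm 1 draws one Dirichlet vector for each tuple.

**Algorithm 1** Single-sample planning after $k$ episodes

1. **Input:** counts $N^k$ and an inflation factor $\kappa>0$.
2. For each $(s,a,t)$, independently draw $\tilde p_{s,a,t}\sim\mathrm{Dir}(N^k_{s,a,t}/\kappa,\,1)$ on the observed outcomes and $\star$.
3. Return an optimal policy of the model $\tilde p$, computed by backward induction.

Let $\mathbb P_k$ denote probability over this draw given the data, and put $\beta_k=\ln(1/\delta)+SH\ln(1+k/S)$.

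**Theorem 9.** *Fix a non-stationary episodic MDP, a policy $\pi$ and $\delta\in(0,1)$. Let the data be collected by any adaptive rule. With probability at least $1-\delta$, simultaneously for all $k\ge0$ and $\kappa>0$,*

$$\mathbb P_k\{V^\pi(\tilde p)\ge V^\pi\}\ge\frac{e^{-\beta_k/\kappa}}{11\bigl(2+\sqrt{2\beta_k/\kappa}\bigr)}.$$

*On this event for $\pi=\pi_*$, the choice $\kappa=2\beta_k$ makes the optimal value of the sampled model at least $V^{\pi_*}$ with probability at least $1/55$.*

This is the Dirichlet counterpart of the weak optimism used for Gaussian noise by Russo [2019] and Hu et al. [2023]. It needs no maximization over samples and no clipping. We need one more lemma, which combines the dual formula of Honda and Takemura [2010] with the mixture bound of Cover and Ordentlich [1996].

**Lemma 10.** *(Empirical deviation). In the setting of Theorem 9, with probability at least $1-\delta$, for every $k$ there is a model $q$ with $V^\pi(q)\ge V^\pi$ and $\sum_{s,a,t}\mathcal D(N^k_{s,a,t},q_{s,a,t})\le\beta_k$.*

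*Proof of Theorem 9.* Since $\mathcal D(N/\kappa,q)=\mathcal D(N,q)/\kappa$, the model of Lemma 10 has $I\le\beta_k/\kappa$. Apply Theorem 5. For $\kappa=2\beta_k$, the bound is $e^{-1/2}/33>1/55$. □

## 5 TIGHTNESS

**The Gaussian tail.** Take $m=1$, $f=(0,1)$, $\alpha=(n/2,n/2)$ and $u=1/2+z/(2\sqrt n)$. As $n\to\infty$, all three expressions in Theorem 1 converge to $\bar\Phi(z)$. Thus its constant is optimal. For $z\ge0$ this example is also an MDP with $H=1$, so Theorem 5 is optimal up to a constant factor at every value of $I$.

**The pseudo-count.** Take $m=1$, $f=(0,1)$, $\alpha=(n,0)$ and $u=z/n$. As $n\to\infty$, $I(u)\to z$ and $nY^+$ converges in law to $\mathrm{Gamma}(w,1)$. As $z\to\infty$, the tail of this limit is asymptotic to $z^{w-1}e^{-z}/\Gamma(w)$, whereas $\bar\Phi(\sqrt{2z})\sim e^{-z}/\sqrt{4\pi z}$. For $0<w<1/2$, the lower bound of Theorem 1 therefore fails even after multiplication by any positive constant.

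**Reusing a sample.** Give each of $m$ posteriors the counts $(1,3)$ and $w=1$, and let $C=\sum_i\tilde p_{i,1}^2$. Each term has mean $1/15$ and empirical value $1/16$. By the law of large numbers, the probability that $C(\tilde p)$ is at most its empirical value tends to zero, although $I=0$. The restriction to one factor per posterior in Theorem 5 cannot be dropped.

## 6 CONCLUSION AND FUTURE WORK

Half an optimistic pseudo-count gives sums of Dirichlet posteriors an exact Gaussian anti-concentration bound. One pseudo-count gives the upper-tail bound, up to a universal constant, for values in non-stationary episodic MDPs. These results supply the distributional tool sought by Hu et al. [2023]. They do not show that Algorithm 1 has minimax regret, and Theorem 9 retains an inflation of order $SH$, which enters only through Lemma 10.

We leave two questions. The first is whether the factor $1/11$ multiplying $\bar\Phi$ in Theorem 5 can be replaced by one. The second is whether a bound with the same exponent holds for stationary policies in discounted MDPs, where the value is a ratio of affine functions of each transition vector.

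## A PROOFS FOR SECTION 3

*Proof of Lemma 2.* The first identity is the chain rule for relative entropy, applied to the successive decisions of stopping at coordinate $j$ or continuing. The second is summation by parts. The last statement is the standard stick-breaking representation of the Dirichlet law. □

*Proof of Lemma 3.* (i) Define

$$\nu(dx)=\frac{e^{-(b+w)x}(1-e^{-ax})}{x(1-e^{-x})}\,dx,\qquad \bar\nu(dx)=\frac{e^{-bx}(1-e^{-ax})}{x^2}\,dx.$$

Both measures integrate $\min(1,x)$. Let $\psi$ be the digamma function. The Beta moment formula and Gauss's integral for $\psi$ give

$$-\frac{d}{d\lambda}\ln\mathbb Ee^{-\lambda\eta}=\psi(a+b+w+\lambda)-\psi(b+w+\lambda)=\int xe^{-\lambda x}\,\nu(dx).$$

Integrating in $\lambda$ proves the first formula. The density of $\bar\nu$ equals $\int_b^{a+b}x^{-1}e^{-vx}\,dv$, and Frullani's integral gives

$$\int_0^\infty(e^{zx}-1)\,x^{-1}e^{-vx}\,dx=-\ln(1-z/v)\qquad(z<v).$$

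Thus $K(z)=\int(e^{zx}-1)\,\bar\nu(dx)$ for $z<b$. Finally,

$$\frac{d\nu}{d\bar\nu}(x)=\frac{xe^{-wx}}{1-e^{-x}}\le\frac{x}{2\sinh(x/2)}\le1.$$

Add to $\eta$ an independent, nonnegative, driftless infinitely divisible variable with Lévy measure $\bar\nu-\nu$. The sum has cumulant generating function $K$.

(ii) We have $K'(z)=\int_b^{a+b}(v-z)^{-1}dv=\ln\frac{a+b-z}{b-z}$ and $J'(y)=b-a/(e^y-1)$. These are inverse functions. Since $v\ln(1-z/v)$ has derivative $\ln(1-z/v)+z/(v-z)$ in $v$,

$$zK'(z)-K(z)=(a+b)\ln\frac{a+b-z}{a+b}-b\ln\frac{b-z}{b}=J(K'(z)),$$

where the term with coefficient $b$ is zero if $b=0$. □

*Proof of Lemma 4.* By continuity, assume $\theta\ne0$. Put $r=\operatorname{sgn}(\theta)\sqrt{2I}$, and let $M$ be the mass of $U$. We use the steepest-descent contour familiar from saddlepoint approximation [Lugannani and Rice, 1980], and compare it pointwise with its Gaussian counterpart.

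*Step 1: the contour.* For $z=\sigma+iy$ with $y>0$, let $\varphi_v=-\arg(1-z/v)$, so that $\operatorname{Im}K(z)=\int\varphi_v\,U(dv)$. For fixed $y$, each $\varphi_v$ increases from $0$ to $\pi$ in $\sigma$, with positive derivative. Hence, for $0<y<\pi M/x$, there is a unique smooth $\sigma(y)$ with

$$\int\varphi_v\,U(dv)=xy.\tag{3}$$

For fixed $\sigma<\min\operatorname{supp}U$, we have $\operatorname{Im}K(\sigma+iy)/y\to K'(\sigma)$ as $y\downarrow0$. Applying this on either side of $\theta$ shows that $\sigma(y)\to\theta$. As $y\uparrow\pi M/x$, equation (3) forces $\sigma(y)\to+\infty$.

Along the contour, $h(y)=xz-K(z)$ is real. Its derivative $(x-K'(z))(\sigma'(y)+i)$ never vanishes, because $\operatorname{Im}K'(z)>0$. Its limits at the two ends are $I$ and $+\infty$. Thus $h$ is strictly increasing, and we can use it as the parameter.

*Step 2: two exact tail formulas.* Laplace inversion gives

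$$\mathbb P\{X>x\}=\mathbf 1\{\theta<0\}+\frac1\pi\operatorname{Im}\int_\theta^{\theta+i\infty}\frac{e^{K(z)-xz}}{z}\,dz.$$

The integrand is holomorphic in the upper half-plane and near $\theta$. It is $O(|z|^{-1-M})$ at infinity when $\operatorname{Re}z$ is bounded below. We may therefore replace the vertical ray by the contour of Step 1.

Let $\omega=\arg z\in(0,\pi)$. The imaginary part of the integral becomes $\int e^{-h}d\omega$. At the start of the contour, $\omega$ tends to $\pi\mathbf 1\{\theta<0\}$. Integration by parts yields

$$\mathbb P\{X>x\}=\mathbf 1\{r<0\}(1-e^{-I})+\frac1\pi\int_I^\infty\omega(h)e^{-h}\,dh.$$

A standard Gaussian has the law of $\sqrt{2E}\cos\Theta$, where $E$ is standard exponential and $\Theta$ is independent and uniform on $[0,\pi]$. Hence

$$\bar\Phi(r)=\mathbf 1\{r<0\}(1-e^{-I})+\frac1\pi\int_I^\infty\arccos\Bigl(\frac r{\sqrt{2h}}\Bigr)e^{-h}\,dh.$$

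It suffices to prove that, at every point of the contour,

$$r\le\sqrt{2h}\cos\omega.\tag{4}$$

*Step 3: the angle inequality.* Fix a point $z$ of the contour and put $c=\cot\omega$. The triangle with vertices $0,v,z$ has angles $\omega$ at $0$ and $\varphi_v$ at $v$. Therefore $\varphi_v<\pi-\omega$ and

$$v=y(c+\cot\varphi_v),\qquad |1-z/v|=\frac{\sin\omega}{\sin(\omega+\varphi_v)}.$$

By (3), $h=\int\tau(\varphi_v)\,U(dv)$, where, for $0<\varphi<\pi-\omega$,

$$\tau(\varphi)=c\varphi+\ln\frac{\sin\omega}{\sin(\omega+\varphi)},\qquad \tau(0)=0,\qquad \tau'(\varphi)\sin^2\omega=\frac1{c+\cot\varphi}>0.$$

Suppose first that $c<0$. Then $\sigma<0$ and $\varphi_v<\pi/2$. We have $\tau'(\varphi)\sin^2\omega\ge\tan\varphi$, and so $\tau(\varphi)\sin^2\omega\ge-\ln\cos\varphi$. Since $1-\sigma/v=|1-z/v|\cos\varphi_v$,

$$I\ge x\sigma-K(\sigma)=h+\int\ln\cos\varphi_v\,U(dv)\ge h\cos^2\omega>0.$$

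The concave function $\lambda\mapsto x\lambda-K(\lambda)$ vanishes at zero and is positive at $\sigma<0$, so its maximizer $\theta$ is negative. Thus $r=-\sqrt{2I}$, and (4) follows.

Now suppose that $c\ge0$. If $\theta<0$, then (4) is immediate, so let $\theta>0$. Using (3) and $\varphi\cot\varphi\le1$,

$$\begin{aligned}I&=\int\Bigl[\frac\theta v\,\varphi_v(c+\cot\varphi_v)+\ln\Bigl(1-\frac\theta v\Bigr)\Bigr]U(dv)\\&\le\int\max_{\lambda<1}\bigl[\lambda(1+c\varphi_v)+\ln(1-\lambda)\bigr]U(dv)\\&=\int\bigl[c\varphi_v-\ln(1+c\varphi_v)\bigr]U(dv).\end{aligned}$$

The function $c\varphi-\ln(1+c\varphi)$ vanishes at zero and has derivative

$$\frac{c^2}{c+1/\varphi}\le\frac{c^2}{c+\cot\varphi}=\tau'(\varphi)\cos^2\omega.$$

Hence $I\le h\cos^2\omega$, which proves (4). □

## B PROOFS FOR SECTION 4

*Proof of Lemma 6.* If $\star$ is the only coordinate, take $Q=P$. Otherwise, order the coordinates so that $\gamma$ is nonincreasing and $\star$ is last. In the notation of Lemma 2, let $y_j=y_j(q)$ and $\eta_j=y_j(p)$. Choose $\lambda_j\ge0$ such that

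$$\frac{b_j+\lambda_j}{\alpha_j+b_j+\lambda_j}=\max\Bigl\{e^{-y_j},\frac{b_j}{\alpha_j+b_j}\Bigr\}.$$

Define $dQ/dP\propto\exp(-\sum_j\lambda_j\eta_j)$. Under $Q$, the variables $e^{-\eta_j}$ are independent with laws $\mathrm{Beta}(b_j+w+\lambda_j,\alpha_j)$, so their means are at least $e^{-y_j}$. The second identity of Lemma 2, with $f=\gamma$, gives $\mathbb E_Q[\gamma^\intercal p]\le\gamma^\intercal q$.

The log-likelihood ratio is a sum of independent terms $\ell_j=-\lambda_j\eta_j-\ln\mathbb E_Pe^{-\lambda_j\eta_j}$, which vanish when $\lambda_j=0$. If $\lambda=\lambda_j>0$, write $K=K_{\alpha_j,b_j}$, so that $K'(-\lambda)=y_j$. Differentiating the formulas of Lemma 3(i) gives

$$\mathbb E_Q\ell_j=\int\bigl[1-(1+\lambda x)e^{-\lambda x}\bigr]\nu(dx)\le-\lambda K'(-\lambda)-K(-\lambda)=J_{\alpha_j,b_j}(y_j).$$

The inequality holds because the integrand is nonnegative and $\nu\le\bar\nu$. Also,

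$$\operatorname{Var}_Q\ell_j=\int(\lambda x)^2e^{-\lambda x}\nu(dx)\le2\,\mathbb E_Q\ell_j,$$

because $e^z\ge1+z+z^2/2$ for $z\ge0$. Sum over $j$, using Lemma 2 and $J_{a,b}\ge0$. □

*Proof of Lemma 7.* Let $z_{ij}=\ln\tilde p_{ij}$ for $j\ne\star$. The joint density of $z$ is proportional to

$$\prod_i\exp\Bigl(\sum_j\alpha_{ij}z_{ij}\Bigr)\Bigl(1-\sum_je^{z_{ij}}\Bigr)^{w-1}\mathbf 1\Bigl\{\sum_je^{z_{ij}}<1\Bigr\},$$

which is log-concave for $w\ge1$. The function $\ln C(e^z)$ is a log-sum-exp of affine functions, so the set $\{(z,v):\ln C(e^z)\le v\}$ is convex. Marginals of log-concave functions are log-concave [Prékopa, 1973]. Therefore $v\mapsto G(e^v)$ is convex.

This function is nonincreasing, and it is finite because $C(0)=0$ and every neighborhood of zero has positive probability. Composing it with the concave function $\ln$ shows that $G$ is convex. Finally, a nonconstant polynomial has Lebesgue-null level sets. Thus $C(\tilde p)$ has a continuous law, and $e^{-G(C(\tilde p))}$ is uniform on $[0,1]$. □

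*Proof of Lemma 8.* For $v\ge0$,

$$Q\{W>\Delta+v\}\le Q\{\ell>\Delta+v/2\}+e^{\Delta+v/2}P\{W>\Delta+v\}=Q\{\ell-\Delta>v/2\}+e^{-v/2}.$$

Put $\mu=2+\sqrt{2\Delta}$. Integrating in $v$ gives

$$\mathbb E_Q(W-\Delta)_+\le2\,\mathbb E_Q(\ell-\Delta)_++2=\mathbb E_Q|\ell-\Delta|+2\le\mu.$$

We may assume that $\mathbb E_QW\ge\Delta$, in which case $\mathbb E_Q|W-\Delta|\le2\mu$. Let $g=W-|W-\Delta|/(2\mu)$. By Jensen's inequality,

$$\mathbb E_QW-1-\Delta\le\mathbb E_Q[g-\ell]\le\ln\mathbb E_Pe^g=\ln\int_0^\infty e^{-|v-\Delta|/(2\mu)}dv\le\ln(4\mu).\qquad\square$$

*Proof of Lemma 10.* At tuples that $\pi$ does not use, let $q$ be the empirical distribution, or the point mass at $\star$ if there are no data. These tuples contribute no divergence. We index the others by $(s,t)$.

Let $c_t(s)=H-t+1-V_t^\pi(s)$ be the true shortfall. For an outcome $o=(x,s')$ at $(s,t)$, put

$$\xi(o)=\frac{1-x+c_{t+1}(s')}{c_t(s)}.$$

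If $c_t(s)=0$, the numerator vanishes almost surely and we set $\xi=1$. In both cases, $\xi$ is nonnegative and has mean one.

Let $L_{s,t}(\lambda)$ be the product of $1-\lambda+\lambda\xi(o)$ over the $n_{s,t}$ observations made so far at $(s,t)$. For fixed $\lambda_{s,t}\in[0,1]$, the process $\prod_{s,t}L_{s,t}(\lambda_{s,t})$ is a nonnegative martingale of mean one under any data collection rule. So is the mixture $\prod_{s,t}\int_0^1L_{s,t}(\lambda)\,d\lambda$. By Ville's inequality, the mixture never exceeds $1/\delta$, with probability at least $1-\delta$.

Each $L_{s,t}$ is a nonnegative combination of the polynomials $\binom nj\lambda^j(1-\lambda)^{n-j}$ with $n=n_{s,t}$. These are at most one on $[0,1]$ and have integral $1/(n+1)$. Hence, on the event above,

$$\sum_{s,t}\max_{\lambda\in[0,1]}\ln L_{s,t}(\lambda)\le\ln(1/\delta)+\sum_{s,t}\ln(1+n_{s,t})\le\beta_k.\tag{5}$$

The last step uses concavity and $\sum_sn_{s,t}\le k$.

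At an unvisited $(s,t)$, put all mass on $\star$. At a visited one, with counts $N(o)$ and total $n$, let $\lambda$ maximize $L_{s,t}$ on $[0,1]$. For the observed outcomes, set

$$q(o)=\frac{N(o)}{n\,(1-\lambda+\lambda\xi(o))},\qquad \rho=\sum_oq(o)(\xi(o)-1).$$

Since $n\rho=(\ln L_{s,t})'(\lambda)$, optimality gives $\lambda\rho\ge0$ and $(1-\lambda)\rho\le0$. Therefore

$$\sum_oq(o)=1-\lambda\rho\le1,\qquad \sum_oq(o)\xi(o)=1+(1-\lambda)\rho\le1.$$

Assign the remaining mass to $\star$. The second inequality and backward induction in (1) give $C_t^\pi(s;q)\le c_t(s)$, so $V^\pi(q)\ge V^\pi$. Finally, $\mathcal D(N,q)=\ln L_{s,t}(\lambda)$, and (5) completes the proof. □
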